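# On the Number and Size of Facet-Inducing Simple Disjunctive Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *simple cut* is an inequality derived from a disjunction on a single 0-1 variable. Letchford showed that several classical facets of the *clique partitioning*, *cut* and *linear ordering* polytopes are induced by simple cuts for the standard triangle relaxations. All of these inequalities have coefficients in {0, ±1} and Chvátal rank one.

This paper determines how far such results can be extended, in terms of the number of facets and the size of their coefficients. For each of the three relaxations on $n$ vertices, simple cuts induce $2^{\Theta(n^2)}$ facets. The largest coefficient of such a facet, in coprime integer form, is also $2^{\Theta(n^2)}$. The lower bounds come from one explicit construction, and some of the resulting facets have Chvátal rank $\Omega(n^2/\log n)$.

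**Keywords:** integer programming, disjunctive cuts, clique partitioning problem, max-cut problem, linear ordering problem

## 1. Introduction

Cutting planes for a combinatorial optimization problem can be found by studying its facets or by applying a general procedure. One of the most elementary procedures is to fix a 0-1 variable at each of its two values, and keep the inequalities that hold for the relaxation in both cases (Balas, 1979; Balas et al., 1993). These *simple cuts* can be separated in polynomial time, so it is useful to know which facets are among them.

For the edge relaxation of the stable set problem, simple cuts add only the odd cycle inequalities (Lovász and Schrijver, 1991). Letchford (2001) examined six other problems and found facet-inducing simple cuts for three of them:

- the 2-chorded odd cycle and odd wheel inequalities, for clique partitioning;
- the odd bicycle wheel and circulant inequalities, for max-cut;
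- the non-redundant Möbius ladder inequalities, for linear ordering.

Laurent (2001) related lift-and-project for max-cut to edge contraction. Some of the families have since been generalized, for example by Fiorini (2006) and Kaparis et al. (2022).

Letchford's examples resemble the odd cycle inequalities. They have coefficients in {0, ±1} and are Chvátal–Gomory cuts. Those for clique partitioning and max-cut number only $2^{O(n\log n)}$. We show that the full class is much richer, and we give matching limits on its size and its coefficients.

**Theorem 1.** *There is a constant $\gamma>0$ such that the following hold for all sufficiently large $n$, for the standard relaxation (see Section 2) of each of the clique partitioning, max-cut and linear ordering problems on $n$ vertices.*

*(a) For every positive integer $W\le 2^{\gamma n^2}$, some facet-inducing simple cut has integer coefficients whose absolute values include both $1$ and $W$.*

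*(b) Simple cuts induce $2^{\Theta(n^2)}$ facets. When these facets are written with coprime integer coefficients, the largest absolute value that occurs is $2^{\Theta(n^2)}$.*

*(c) Some facet-inducing simple cut has Chvátal rank $\Omega(n^2/\log n)$.*

General 0-1 polytopes are known to have facets with very large coefficients (Alon and Vũ, 1997; see Ziegler, 2000). Here the polytope is prescribed, and the facet must follow from one variable disjunction. We know of no earlier simple cuts for these problems that were shown to induce facets with superpolynomial coefficients.

The construction encodes a system of linear equations by overlapping cycles. Encodings by addition and equality gadgets are familiar from universality results for linear programs (Itai, 1978; Průša and Werner, 2015). The main difficulty is to fit $\Theta(n^2)$ gadgets on $n$ vertices while keeping enough tight *integer* points to obtain a facet.

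Section 2 gives definitions and proves the upper bounds. Section 3 builds a graph that serves for all three problems, and Section 4 derives the facets from it. Section 5 compares them with Chvátal–Gomory cuts. Section 6 lists some open questions.

## 2. Notation and definitions

Let $d=\binom n2$. The three relaxations $P$ are those of Letchford (2001), with the variables complemented in the first and third.

- *Clique partitioning.* The variable $y_{ij}=y_{ji}$ is 1 when $i$ and $j$ are in different classes. The constraints are $y_{ij}\le1$ and the triangle inequalities
$$y_{jk}\le y_{ij}+y_{ik}.\tag{1}$$
- *Max-cut.* The variable $y_{ij}=y_{ji}$ is 1 when $ij$ is in the cut. The constraints are (1) and $y_{ij}+y_{ik}+y_{jk}\le2$.
- *Linear ordering.* The variable $y_{ij}$ is 1 when the arc $(i,j)$ is *backward*, that is, when $j$ precedes $i$. The constraints are $y\ge0$, $y_{ij}+y_{ji}=1$ and $y_{ij}+y_{jk}+y_{ki}\ge1$. They imply $y(C)\ge1$ for every dicycle $C$. We use the equations to retain one variable per pair.

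In each case $P\subseteq[0,1]^d$, and its integer hull $P_I$ is full-dimensional. Moreover $P=\{y:Ay\le b\}$, where each row of $A$ has at most three non-zero entries, all $\pm1$, and $b$ is integral with $|b_i|\le2$.

A *simple cut* is an inequality valid for both $P\cap\{y_e=0\}$ and $P\cap\{y_e=1\}$, for some variable $y_e$. An inequality is *primitive* if its left-hand side coefficients are coprime integers. For a vertex set $S$, we write $\chi^S$ for its incidence vector and $\delta(S)$ for the set of pairs with exactly one end in $S$.

The face count in the next proof follows the idea that Graham et al. (1980) used for the triangle inequality cone.

**Proposition 1.** *For each of the three problems, at most $400^d$ facets of $P_I$ are induced by simple cuts. In primitive form, their coefficients have absolute value at most $d\,7^d$.*

**Proof:** Given a non-empty face of $P$, take a maximal linearly independent set of rows of $A$ that are tight on it, and sum them. The face is exactly the set of maximizers of this sum over $P$. The sum is an integer vector of $\ell_1$-norm at most $3d$, and there are at most $2^d\binom{4d}{d}\le19^d$ such vectors. So $P$ has at most $20^d$ faces, counting the empty one.

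Let $ay\le a_0$ be a primitive facet-inducing simple cut for the variable $y_e$. The sets
$$Q^k=\{y\in P: y_e=k,\ ay=a_0\},\qquad k=0,1,$$
are faces of $P$. Their union contains every vertex of the facet, so its affine hull is the hyperplane $ay=a_0$. Thus the pair $(Q^0,Q^1)$ determines the facet, which proves the first claim.

If either face is empty, the inequality is a bound on $y_e$. Otherwise, describe the affine hull of $Q^k$ by independent rows $(A^k\,|\,b^k)$ of $(A\,|\,b)$. The two row spaces meet in the line spanned by $(a\,|\,a_0)$. Stacking the two matrices therefore gives a matrix with at most $2d$ rows and a one-dimensional left kernel.

By Cramer's rule, this kernel is spanned by a vector $(\lambda^0,-\lambda^1)$ of signed minors. Each row has Euclidean norm at most $\sqrt7$, so Hadamard's inequality bounds these minors by $7^d$. The vector $\lambda^0A^0$ is a non-zero integer multiple of $a$, and its entries are at most $d\,7^d$ in absolute value. □

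## 3. A graph built from cycles

### 3.1. Networks

A *network* is a simple graph without isolated nodes, whose nodes are distinct integers in $\{1,\dots,M\}$, and in which adjacent nodes differ by at most 11. Its edges are called *wires*. Each node is a *register* or an *adder*. An adder has exactly three wires, namely two inputs and one output.

A *solution* assigns a real value to each wire. All wires at a register must have the same value, and the output of an adder must be the sum of its inputs.

**Lemma 1.** *Let $W$ be a positive integer with $m$ binary digits. There is a network with $M=6m$ whose solutions are the multiples of one positive integer solution, in which the values $1$ and $W$ both occur.*

**Proof:** Write $W_1=1$ and $W_{i+1}=2W_i+\epsilon_i$, with $\epsilon_i\in\{0,1\}$ and $W_m=W$. Stage $i$ has four registers $O_i,X_i,X_i',Y_i$, a wire $X_iX_i'$, and an adder imposing $Y_i=X_i+X_i'$.

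For $i<m$, add the wire $O_iO_{i+1}$. If $\epsilon_i=0$, add the wire $Y_iX_{i+1}$. If $\epsilon_i=1$, add an adder imposing $X_{i+1}=Y_i+O_i$. Finally, add the wire $O_1X_1$.

The value at $O_1$ determines the solution, and the value 1 gives $X_i=W_i$. Number the nodes of stage $i$ within $\{6i-5,\dots,6i\}$. □

Fix this network and its positive integer solution.

### 3.2. Construction of the graph

For each wire $ij$, create two edges $\ell_{ij}$ and $\ell_{ji}$, called *links*. Initially all links are vertex-disjoint. The *type* of $\ell_{ij}$ is the ordered pair $(i\bmod23,\ j\bmod23)$, and we number the types $1,\dots,529$. A link of type $\theta$ has a *lower end* of *level* $3\theta-2$ and an *upper end* of level $3\theta-1$.

Suppose that links $u_1v_1,\dots,u_rv_r$ have types $\theta_1<\dots<\theta_r$ and lower ends $u_1,\dots,u_r$. To form a *cycle through* these links, we add new *private* vertices $p_0,\dots,p_r$, of levels $0,3\theta_1,\dots,3\theta_r$, and take the cycle
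$$(p_0,u_1,v_1,p_1,u_2,v_2,p_2,\dots,u_r,v_r,p_r).\tag{2}$$
Its *closing edge* is $p_rp_0$. We write $h(q)$ for the level of a vertex $q$. Levels increase strictly along (2) and lie between 0 and $L:=1587$.

We create the following *blocks*, each assigned to *side* 0 or 1. Each cycle $C$ receives a weight $\lambda_C$.

- For a register $i$, a block on side 0 consists of one cycle through all the links $\ell_{ij}$. Its weight is the value at the register.
- For an adder $i$ with output $ij$ and inputs $ij',ij''$, a block on side 0 consists of a first cycle through $\ell_{ij},\ell_{ij'}$ and a second cycle through $\ell_{ij},\ell_{ij''}$. Their weights are the respective input values.
- For a wire $ij$, a block on side 1 consists of one cycle through $\ell_{ij},\ell_{ji}$. Its weight is the value of the wire.

The links of a block have distinct types, because adjacent nodes differ by at most 11. From now on, "cycle" means one of the cycles just created.

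For a link $e$, let $w_e$ be the value of its wire. Every other edge $e$ lies in one cycle $C$. Put $w_e=-\lambda_C$ if $e$ is the closing edge, and $w_e=\lambda_C$ otherwise. Then, on each side, *the weights of the cycles through a link $e$ sum to $w_e$*.

The block of node $i$ has *index* $i$ and *group* $i\bmod23$. The block of wire $ij$ has index $\min(i,j)$ and group $\{i\bmod23,\ j\bmod23\}$. Groups on different sides are regarded as distinct. The definitions give the following facts.

- **(G1)** The type of a link determines its group on each side, and these two groups together determine the type.
- **(G2)** Different blocks of one group have different indices.
- **(G3)** The difference between the indices of the two blocks containing a link depends only on its type.

So far there are $\Theta(M)$ vertices. We now *fold* the graph. Let $N=\lfloor\sqrt{2LM}\rfloor+1$, and identify two vertices of the same level $h$ in either of the following cases.

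- Both are link ends, and the indices of their side-0 blocks are congruent modulo $N+h$. By (G3), using side 1 here gives the same condition.
- Both are private, their blocks have the same group and indices congruent modulo $N+h$, and both lie in first cycles or both in second cycles. The only cycle of a block counts as first.

Call the result $G=(V,E)$. Since the numbers of levels and groups are bounded, $|V|=O(\sqrt M)$.

A vertex is *active* on side $k$ if it lies in a cycle of that side, and *idle* on side $k$ otherwise. Link ends are active on both sides. Let $\Pi_k$ be the set of private vertices that are active on side $k$. We may add isolated vertices to $G$, and these are idle on both sides.

All side-$k$ blocks containing an active vertex $q$ have the same group, which we call the group of $q$ on that side. Their indices have a common residue $\rho_k(q)$ modulo $N+h(q)$.

**Lemma 2.**

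*(a) If $0<|D|<M$, then $\varphi_D(h)=\sin\big(2\pi D/(N+h)\big)$ has at most one zero in $[0,L]$, and it changes sign at that zero.*

*(b) Folding identifies no two edges, and maps each block isomorphically onto an induced subgraph of $G$.*

*(c) If $p$ is idle on side $k$, its neighbours in any one group of side $k$ all have the same level.*

**Proof:** (a) The argument of the sine is strictly monotone in $h$. It varies by less than $2\pi ML/N^2<\pi$.

(b) The folding rules identify no two vertices of one block. Suppose that two different blocks on the same side share vertices of levels $h\ne h'$. They have the same group, so their indices differ by some $D\neq0$. Then $\varphi_D(h)=\varphi_D(h')=0$, contrary to (a).

The ends of an edge have different levels, and each edge other than a link has a private end. Two identified edges would therefore lie in blocks of the same side, and hence in the same block, which is impossible. Similarly, an edge between two vertices of a side-$k$ block has no end that is idle on side $k$. It thus belongs to some side-$k$ block, which must be the given one.

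(c) These neighbours are link ends. By (G1) they have a common type $\theta$. By (2), they are all upper ends if $h(p)=3\theta$, and all lower ends otherwise. □

### 3.3. Monotone and regular sets

A set of vertices active on side $k$ is *$k$-monotone* if it meets every side-$k$ cycle in an initial or final segment of the sequence (2). The segment may be empty or the whole sequence.

The next lemma shows that each block can still be examined separately after folding. Its proof is modelled on splitting a configuration of points along one of its lines. It was suggested by the description of functions on the chambers of a hyperplane arrangement due to Varchenko and Gel'fand (1987).

**Lemma 3.** *Let $c\in\mathbb R^E$. Suppose that, for each $k\in\{0,1\}$, the quantity $c(\delta(S))$ agrees on all $k$-monotone sets $S$ with an affine function of $\chi^S$. Then $c$ is a multiple of $w$.*

**Proof:** Let $B$ be a block on side $k$ with index $\tau$. Let $S_0$ consist of the vertices $q$ in the group of $B$ such that
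$$\sin\frac{2\pi(\rho_k(q)-\tau)}{N+h(q)}>0.$$
The sine vanishes on $B$. Let $T\subseteq V(B)$ meet each cycle of $B$ in an initial or final segment. We claim that $S_0\cup T$ is $k$-monotone.

Side-$k$ cycles of other groups do not meet this set. Consider a cycle of the same group whose block has index $\tau'\ne\tau$. Along it, the sine equals $\varphi_{\tau'-\tau}(h(q))$. By Lemma 2(a), the vertices with positive sine form an initial or final segment. At most one vertex has sine zero, and adding it still gives such a segment. This proves the claim.

Apply the hypothesis to $S_0\cup T$ and to $S_0\cup(V(B)\setminus T)$, and add the two equations. The affine terms sum to a quantity independent of $T$. So do the contributions of edges with at most one end in $B$. As $B$ is induced, $c(\delta(T)\cap E(B))$ is independent of $T$. Taking $T=\emptyset$ shows that
$$c(\delta(T)\cap E(B))=0.\tag{3}$$

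For each cycle $C$, let $-\lambda'_C$ be the value of $c$ on its closing edge. If $B$ is a single cycle $C$, applying (3) to its initial segments gives $c_e=\lambda'_C$ on all its other edges.

Suppose that $B$ consists of cycles $C,C'$ sharing a link $\ell$. Split $C$ at a non-closing edge $e\ne\ell$, keeping all of $C'$ with the ends of $\ell$. Again (3) gives $c_e=\lambda'_C$, and the same holds with the cycles exchanged. Splitting both cycles at $\ell$ gives $c_\ell=\lambda'_C+\lambda'_{C'}$.

It follows that $c$ takes the same value on the two links of each wire, and that these values solve the network. By Lemma 1, $c=\kappa w$ on the links for some $\kappa$. Every cycle has a link lying in no other cycle of its block, so $\lambda'_C=\kappa\lambda_C$ for all $C$. Hence $c=\kappa w$. □

A set $S\subseteq V$ is *$k$-regular* if, with respect to side $k$:

- its active vertices form a $k$-monotone set;
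- every link end adjacent to an idle vertex of $S$ belongs to $S$;
- no two idle vertices of $S$ are adjacent.

Every $k$-monotone set is $k$-regular. To *toggle* a vertex is to change its membership of $S$. We extend $w$ by zeros to all pairs in $V$.

**Lemma 4.**

*(a) For each side $k$ and vertex $q$, some $k$-monotone set remains $k$-regular when $q$ is toggled.*

*(b) Let $c$ be indexed by all pairs in $V$. Suppose that, for $k=0,1$, there is an affine function $\alpha_k$ with $c(\delta(S))+\alpha_k(\chi^S)=0$ for all $k$-regular $S$. Then $c$ is a multiple of $w$. If $c=0$, then $\alpha_0$ and $\alpha_1$ vanish identically.*

**Proof:** (a) If $q$ is idle, take all the active vertices. If $q$ is active, take all the active vertices of the other groups. Within the group of $q$, take either the vertices of level at least $h(q)$ or those of level at most $h(q)$. Both choices work.

(b) Let $q,q'$ be distinct and non-adjacent. We find a side $k$ and a set $S$ such that all four sets obtained by toggling a subset of $\{q,q'\}$ are $k$-regular.

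*Case One: one of the vertices, say $q'$, is not a link end.* Choose a side on which $q'$ is idle, and use the set given in (a) for $q$. If $q$ is active, make the choice that contains all active neighbours of $q'$. This is possible by Lemma 2(c).

*Case Two: they are link ends of different types.* By (G1), they lie in different groups on some side. Treat each of these two groups as in (a).

*Case Three: they are link ends of the same type $\theta$.* On either side, take the vertices of their group with level at least $3\theta-1$. Each of $q,q'$ can be toggled. No cycle contains both, since they are non-adjacent.

The alternating sum of the four equations gives $c_{qq'}=0$. So $c$ is supported on $E$, and Lemma 3 applies. The last assertion follows from (a). □

Finally, let $s$ be a new vertex. For a private vertex $p$, put $\mu_p=\sum_{C\ni p}\lambda_C$. Define
$$F(y)=\sum_{e\in E}w_ey_e-\sum_{\text{links }uv}w_{uv}(y_{su}+y_{sv}),\qquad F_k(y)=F(y)+2\sum_{p\in\Pi_{1-k}}\mu_p\,y_{sp}.$$

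**Lemma 5.** *The inequalities (1) on $V\cup\{s\}$ imply $F_k(y)\ge0$. Equality holds at the cut $\delta(S)$ whenever $S\subseteq V$ is $k$-regular.*

**Proof:** For each cycle $C$, take the following inequalities with multiplier $\lambda_C$.

- If $C$ is on side $k$ and has closing edge $f$, take $y(C\setminus\{f\})-y_f\ge0$.
- If $C$ is on side $1-k$, take $y_{pq}+y_{sp}-y_{sq}\ge0$ for each edge of $C$ joining a private vertex $p$ to a link end $q$. Also take $y_{sp}+y_{sp'}-y_{pp'}\ge0$ for its closing edge $pp'$.

Each of these follows from (1) and is tight at $\delta(S)$ for $k$-regular $S$. Their sum is $F_k(y)\ge0$, because on each side the weights of the cycles through a link $e$ sum to $w_e$. □

## 4. Analysis of particular problems

Each inequality in this section has integer coefficients, and the variable of a link $e$ has coefficient $\pm w_e$. To prove that it induces a facet, we take an equation $cy=c_0$ satisfied by all its tight integer points. We then show that this equation is a multiple of the one defined by the inequality.

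### 4.1. The max-cut problem

On the vertex set $V\cup\{s,t\}$, consider
$$F(y)+\sum_{p\in\Pi_1}\mu_p(y_{sp}+y_{tp}-y_{st})+\sum_{p\in\Pi_0}\mu_p(y_{sp}-y_{tp}+y_{st})\ge0.\tag{4}$$

**Theorem 2.** *Inequality (4) is a simple cut and induces a facet of the cut polytope.*

**Proof:** The disjunction is on $y_{st}$.

*First term.* If $y_{st}=0$, then $y_{tq}=y_{sq}$ for all $q\in V$. The left-hand side of (4) becomes $F_0(y)$.

*Second term.* If $y_{st}=1$, then $y_{tq}=1-y_{sq}$ for all $q\in V$. The left-hand side becomes $F_1(y)$.

By Lemma 5, (4) is a simple cut. It is tight at $\delta(S)$ for 0-regular $S$, and at $\delta(S\cup\{t\})$ for 1-regular $S$.

On these two families, $cy=c_0$ has the form considered in Lemma 4(b). After subtracting a multiple of (4), we may assume that $c$ vanishes on pairs in $V$. The same lemma then gives $c_{sq}+c_{tq}=0$ and $c_{sq}-c_{tq}=0$ for all $q\in V$. Only $c_{st}y_{st}=c_0$ remains. Both values of $y_{st}$ occur, so $c_{st}=c_0=0$. □

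### 4.2. The clique partitioning problem

Here $y_{st}=1$ no longer determines $y_{tq}$. We compensate by adding a *helper* vertex $p^*$ for each $p\in\Pi_1$. Consider
$$F(y)+2\sum_{p\in\Pi_0}\mu_p(y_{sp}-y_{tp}+y_{st})+2\sum_{p\in\Pi_1}\mu_p(y_{sp}+y_{sp^*}-y_{pp^*}+1-y_{tp^*})\ge0.\tag{5}$$

**Theorem 3.** *Inequality (5) is a simple cut and induces a facet of the clique partitioning polytope.*

**Proof:** The disjunction is again on $y_{st}$.

*First term.* If $y_{st}=0$, then $y_{sq}=y_{tq}$ for every other vertex $q$. The left-hand side equals
$$F_0(y)+2\sum_{p\in\Pi_1}\mu_p(1-y_{pp^*}).$$

*Second term.* If $y_{st}=1$, it equals
$$F_1(y)+2\sum_{p\in\Pi_0}\mu_p(1-y_{tp})+2\sum_{p\in\Pi_1}\mu_p\big[(y_{sp}+y_{sp^*}-y_{pp^*})+(1-y_{tp^*})\big].$$

Both expressions are non-negative on $P$, so (5) is a simple cut.

Consider partitions that divide $V\cup\{s\}$ into a possibly empty set $S\subseteq V$ and its complement. Call the corresponding two classes the *main* classes. The following partitions are tight.

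- *Family 0.* The set $S$ is 0-regular, $t$ is with $s$, and no helper $p^*$ is with its vertex $p$.
- *Family 1.* The set $S$ is 1-regular. The class of $t$ avoids $s$, $\Pi_0$ and all helpers. For each $p\in\Pi_1$, at least one of $p,p^*$ is with $s$.

Call a member of Family 0 *basic* if all helpers are singletons. Call a member of Family 1 *basic* if $t$ is a singleton and all helpers are with $s$. Apply Lemma 4(b) to the basic partitions. After subtracting a multiple of (5), $c$ vanishes on pairs in $V$, and
$$c_{sq}+c_{tq}=0,\qquad c_{sq}+\sum_{p\in\Pi_1}c_{p^*q}=0\qquad(q\in V).\tag{6}$$

We now make five comparisons, in which $p\in\Pi_1$. Lemma 4(a) supplies the sets $S$ that are needed.

1. In Family 0, merge two singleton helpers. This shows that $c$ vanishes on pairs of helpers.
2. In Family 0, put $p^*$ in the main class not containing $p$, and toggle a vertex $q\in V\setminus\{p\}$. Keep the other helpers as singletons. With (6), this gives $c_{p^*q}=0$.
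3. In a basic member of Family 0 with $p\in S$, move $p^*$ to the class of $s$. This gives $c_{sp^*}+c_{tp^*}=0$.
4. In the basic member of Family 1 with $S=\emptyset$, make $p^*$ a singleton. This gives $c_{sp^*}+c_{pp^*}=0$.
5. In Family 1, take a 1-monotone $S$ in which $p$ can be toggled. Put $t$ with $S$ and all helpers with $s$. Toggling $p$ gives $c_{sp}+c_{pp^*}-c_{tp}=0$.

By (6) and comparison 2, $c_{sq}=c_{tq}=0$ for $q\in V\setminus\Pi_1$, and $c_{sp}+c_{pp^*}=0$ for $p\in\Pi_1$. Comparison 5 then gives $c_{tp}=0$. In turn, $c_{sp}$, $c_{pp^*}$, $c_{sp^*}$ and $c_{tp^*}$ vanish. As before, $c_{st}=c_0=0$. □

### 4.3. The linear ordering problem

Orient every cycle in the direction (2), with its closing edge going from $p_r$ to $p_0$. Replace each private vertex $p$ by a *minus vertex* $p^-$, which receives the arcs entering $p$, and a *plus vertex* $p^+$, from which the arcs leaving $p$ start. We continue to write $E$ for the resulting arcs.

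Add two vertices $s_0,s_1$. For each $p\in\Pi_k$, add the three arcs of the dipath
$$R_p=(s_k,\ p^-,\ p^+,\ s_{1-k}).$$
Each cycle $C$ now becomes a dicycle, using the arcs $(p^-,p^+)$. Put
$$\beta_k=\sum_{C\text{ on side }k}\lambda_C+\sum_{p\in\Pi_{1-k}}\mu_p,$$
and consider
$$\sum_{e\in E}|w_e|\,y_e+\sum_{p\in\Pi_0\cup\Pi_1}\mu_p\,y(R_p)\ \ge\ \beta_0\,y_{s_1s_0}+\beta_1\,y_{s_0s_1}.\tag{7}$$

**Theorem 4.** *Inequality (7) is a simple cut and induces a facet of the linear ordering polytope.*

**Proof:** The disjunction is on $y_{s_0s_1}$. When working on side $k$, write $s=s_k$ and $t=s_{1-k}$, and take the term $y_{st}=0$. The right-hand side of (7) is then $\beta_k$.

For idle $p$, the path $R_p$ and the arc $(s,t)$ form a dicycle, so $y(R_p)\ge1$. Add these inequalities with multipliers $\mu_p$, and the inequalities $y(C)\ge1$ for the side-$k$ cycles with multipliers $\lambda_C$. Adding non-negativity inequalities for the remaining arcs gives (7). Thus (7) is a simple cut.

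This derivation shows that an order with $s$ before $t$ is tight if it has the following properties.

- Each side-$k$ dicycle has exactly one backward arc.
- Active minus vertices follow $s$, and active plus vertices precede $t$.
- Every arc of $E$ with an idle end is forward.
- For each idle $p$, the path $R_p$ has exactly one backward arc. That is, its vertices appear as $(p^+,s,t,p^-)$, $(s,t,p^-,p^+)$ or $(p^-,p^+,s,t)$.

Give $p^-$ the level $h(p)$ and $p^+$ the level $h(p)+\frac12$. A *rotation* of a group is obtained by sorting its vertices by level, breaking ties arbitrarily, and then shifting cyclically. In a rotation, each dicycle of the group has exactly one backward arc.

Let $I^+$ and $I^-$ list the idle plus and minus vertices in any order. Then
$$I^+,\ s,\ X,\ t,\ I^-\tag{8}$$
is tight whenever $X$ orders the active vertices with exactly one backward arc in each side-$k$ dicycle. In particular, $X$ may be any interleaving of rotations of the groups.

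Call a pair other than $\{s_0,s_1\}$ *free* if no arc of the construction joins it. If a free pair is consecutive in a tight order, exchanging its two vertices preserves tightness, so its coefficient in $c$ is zero. This disposes of all pairs containing an isolated vertex, and we omit such vertices from the orders.

*Step 1: free pairs that do not consist of a plus and a minus vertex.* Two plus vertices of the same side can be consecutive in $I^+$, and two such minus vertices in $I^-$.

An active vertex that is not a minus vertex can be put first in $X$ and then exchanged with $s$. It can thus be consecutive with $s$ or with any vertex of $I^+$. Likewise, an active vertex that is not a plus vertex can be consecutive with $t$ or with any vertex of $I^-$.

Two link ends of the same type can be consecutive in a rotation. Two of different types lie in different groups on some side, where one can end a rotation and the other begin the next. These cases cover all the pairs in this step.

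*Step 2: free pairs $\{p^+,q^-\}$.* Work on the side where $p$ is idle. Let $U$ be the set of link ends whose level is that of an active out-neighbour of $p^+$. These are lower ends. By Lemma 2(c), they occupy at most one level in each group. Consider the order
$$I^+,\ s,\ X',\ t,\ p^-,\ Z,\ I^-\setminus\{p^-\},\tag{9}$$
where $(X',Z)$ is an interleaving of rotations. We require $Z$ to contain $U$, but no plus vertex and no in-neighbour of $p^-$. For example, $Z=U$ is possible. Then (9) is tight, and it stays tight when $p^+$ is moved to just after $p^-$.

In each case below, we have a move of $p^+$ and a move of $q^-$ that can be made independently while preserving tightness. The vertex $q^-$ precedes $p^+$ only when both moves are made. Every other pair depends on at most one move. The alternating sum over the four orders therefore gives $c_{p^+q^-}=0$.

*Case One: $q$ is idle.* Take $Z=U$, and move $q^-$ to just after $t$. Its in-neighbours in $E$ are upper ends or idle plus vertices other than $p^+$, so they still precede it.

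*Case Two: $q$ is active and its group does not meet $U$.* Take $Z=U\cup\{q^-\}$, and move $q^-$ to just after $s$. This changes one rotation into another.

*Case Three: $q$ is active, its group meets $U$ in type $\theta$, and $h(q)=3\theta$.* Let $Z$ consist of $U$ and the vertices of that group with levels $3\theta-1$ and $3\theta$, with $q^-$ last. These levels exceed $h(p)$, so $Z$ contains no in-neighbour of $p^-$. Move $q^-$ as in Case Two.

*Case Four: $q$ is active, its group meets $U$ in type $\theta$, and $h(q)\ne3\theta$.* Change to the side on which $q$ is idle, redefining $s,t,I^+,I^-$ accordingly. Let $U'$ be the possibly empty set of link ends of level $h(q)-1$. By (G1), $\theta$ is the only type common to the groups of $p$ and $q$, so $U'$ does not meet the group of $p$. We can therefore form the tight order
$$I^+\setminus\{q^+\},\ Z',\ q^+,\ s,\ X',\ t,\ I^-,\tag{10}$$
where $Z'=U'\cup\{p^+\}$ and $(Z',X')$ is an interleaving of rotations. Here the two moves take $q^-$ to just before $q^+$, and $p^+$ to just before $t$.

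*Step 3: arcs of $E$.* Fix an ordering of $V$ by level. For a $k$-monotone set $S$, form $X$ by listing $S$ in this order and then the other active vertices in this order. Replace each private $p$ by the consecutive vertices $p^-,p^+$. Each side-$k$ dicycle appears as a cyclic shift of its own sequence, so (8) is tight.

Let $e=qq'$ be an edge of $G$ with active ends and $h(q)<h(q')$. The indicator that $q'$ precedes $q$ is
$$\chi^S_{q'}(1-\chi^S_q)=\tfrac12\big(|\chi^S_q-\chi^S_{q'}|+\chi^S_{q'}-\chi^S_q\big).$$
This equals $1-y_e$ for a closing edge and $y_e$ otherwise. All other variables either have coefficient zero in $c$ or do not depend on $S$. For an edge with an idle end, the indicator of membership in $\delta(S)$ is affine in $\chi^S$.

Lemma 3 therefore applies to the restriction of $c$ to $E$, with signs reversed on the closing edges. Hence $c_e=\kappa|w_e|$ on $E$, for some $\kappa$. Subtracting a multiple of (7), we may assume that $c$ vanishes on $E$ and on all free pairs.

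*Step 4: the remaining pairs.* In (8), let $X$ be an interleaving of rotations that ends with an active $p^-$. Moving $p^-$ to the front of $X$ gives $c_{p^-p^+}=0$.

The move of $p^+$ in (9), with $Z=U$, now shows that $c$ vanishes on the last arc of $R_p$. The move of $q^-$ in (10), with $Z'=U'$, is available for every idle $q$. It shows that $c$ vanishes on the first arc of $R_q$.

Finally, both values of $y_{s_0s_1}$ occur in tight orders. So $c=0$ and $c_0=0$. □

### 4.4. Consequences

**Proof of Theorem 1(a) and (b):** If $W$ has $m$ binary digits, each of (4), (5) and (7) uses at most $2|V|+2\le K\sqrt m$ vertices, for an absolute constant $K$. Put $\gamma=1/(2K^2)$. For large $n$ and $W\le2^{\gamma n^2}$, we have $K\sqrt m\le n$. Add isolated vertices to $G$ to bring the total to exactly $n$. Part (a) follows from Lemma 1 and Theorems 2–4.

These inequalities are primitive, and each has at most $d$ different absolute values among its coefficients. As $W$ varies, we therefore obtain at least $\lfloor2^{\gamma n^2}\rfloor/d$ different facets. Together with Proposition 1, this proves (b). □

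Simple cuts for relaxations of polynomial size can be separated in polynomial time (Balas et al., 1993). This gives the following extension of Corollaries 1–3 of Letchford (2001).

**Corollary 1.** *For each of the three problems, the corresponding inequalities (4), (5) or (7) belong to a class that can be separated in polynomial time.*

## 5. Comparison with Chvátal–Gomory cuts

The *Chvátal closure* $Q'$ of a polytope $Q$ is the set of points satisfying $cy\le\lfloor\max_{x\in Q}cx\rfloor$ for all integer vectors $c$. Put $P^{(0)}=P$ and $P^{(j+1)}=(P^{(j)})'$. The *Chvátal rank* of an inequality valid for $P_I$ is the least $j$ for which it is valid for $P^{(j)}$.

We bound the rank by following a point that survives successive closures. This technique is due to Chvátal et al. (1989). Rothvoß and Sanità (2017) combined it with large facet coefficients.

**Proposition 2.** *For any of the three problems, let $ay\le a_0$ be a primitive facet-inducing inequality with $|a_e|=W\ge2$ for some $e$. Its Chvátal rank exceeds $\log W/\log(d+1)$.*

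**Proof:** Let $\bar y$ be the average of $d$ affinely independent integer points on the facet. Let $z$ be the signed unit vector in coordinate $e$ with $az=W$.

No inequality defining $P$ is tight at all $d$ points, since its coefficients lie in $\{0,\pm1\}$ while $W\ge2$. Each therefore has slack at least $1/d$ at $\bar y$. Hence $\bar y+z/d\in P$.

Suppose that a polytope $Q$ contains $P_I$ and $\bar y+\varepsilon z$, where $\varepsilon W\ge1$. We claim that
$$\bar y+\frac{\varepsilon}{d+1}z\in Q'.$$
For an integer vector $c$, put $\eta=\varepsilon\,cz$ and $\sigma=\lfloor\max_{x\in Q}cx\rfloor-c\bar y$. We must show that $\sigma\ge\eta/(d+1)$. Since $P_I\subseteq Q$, we have $\sigma\ge0$, so we may assume $\eta>0$.

If $\bar y$ does not maximize $c$ over $P_I$, then $\sigma\ge1/d$. Also $\sigma>\eta-1$. Adding $d$ times the first inequality to the second gives $(d+1)\sigma>\eta$.

If $\bar y$ does maximize $c$, then so do all $d$ points. In that case $c$ is a positive integer multiple of $a$, and $c\bar y$ is an integer. Hence $\eta\ge\varepsilon W\ge1$ and $\sigma\ge\lfloor\eta\rfloor\ge\eta/2$. This proves the claim.

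By induction, $\bar y+z/(d(d+1)^j)$ lies in $P^{(j)}$ whenever $(d+1)^j\le W$. This point violates $ay\le a_0$. □

**Proof of Theorem 1(c):** Apply Proposition 2 to the facet from part (a) with $W=\lfloor2^{\gamma n^2}\rfloor$. □

Letchford (2001) asked how the disjunctive approach compares with the $\{0,\frac12\}$-cuts of Caprara and Fischetti (1996), and observed that some of his inequalities are not $\{0,\frac12\}$-cuts. Theorem 1(c) gives a much wider separation. On each of the three standard formulations, one variable disjunction yields a facet that $o(n^2/\log n)$ rounds of arbitrary Chvátal–Gomory cuts cannot reach.

## 6. Discussion and conclusions

For clique partitioning, max-cut and linear ordering, we have determined the number of facet-inducing simple cuts and their largest coefficient, up to constant factors in the exponent. In particular, no collection of families with polynomially bounded coefficients can describe the closure under simple cuts for any of these problems. This contrasts with the stable set problem, where the odd cycle inequalities suffice.

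The results are asymptotic. The constant $\gamma$ given by the construction is very small, and we make no claim that the new facets are useful in computation.

Three questions remain open. First, we have no matching upper bound on the Chvátal rank of simple cuts. The general bound of Eisenbrand and Schulz (2003), recently sharpened by Del Pia (2026), gives only $O(n^4)$. Second, Proposition 1 depends on each term of the disjunction being a face of $P$, so general split cuts might induce many more facets. Third, we have not treated the acyclic subdigraph, asymmetric travelling salesman or set covering problems, for which Letchford used other kinds of disjunction.
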